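\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\GE}{\mathsf{GE}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Coding Gain for Age of Information with an Unknown Erasure Probability: A Fourth-Power Law\\ for Scalar Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information ($\AoI$) of $K$ sources that share a packet erasure channel through an aggregator without feedback. Singhvi and Mankar showed that a code tuned to the erasure probability $\cP$ asymptotically gains a factor $1+\cP$ over uncoded round-robin. We ask what gain one code can guarantee on all memoryless channels with delivery probability in $[\rho_1,\rho_2]$. Let $L=\rho_2/\rho_1$. For an absolute constant $C$ and every $K$, we prove that no scalar linear code guarantees more than $1+CL^{-4}$, and that none guarantees a gain above $1$ if $\rho_2^3\ge C\rho_1^2$. Both bounds are tight up to the constant: if $\rho_2^3\le\rho_1^2$ and $L\ge2$, explicit codes for many sources over a large field guarantee $1+L^{-4}/8$. Long systematic $\MDS$ codes guarantee no gain once $L\ge2$. For arbitrary codes with payload-independent recovery, we prove the weaker upper bound $1+6L^{-\log_2(3/2)}$.
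\end{abstract}

\section{Introduction}
Many monitoring systems collect updates from a large number of sources and forward them over one unreliable link. The \emph{age of information} ($\AoI$) measures how stale the destination's knowledge is \cite{survey}. Without feedback, a source whose packet is erased must wait for its next turn. Singhvi and Mankar \cite{SM} showed that coding across sources removes this wait. With many sources and long blocks, a systematic maximum distance separable ($\MDS$) code of rate just below the delivery probability $\rho=1-\cP$ divides the average $\AoI$ of uncoded round-robin by $1+\cP$.

The rate must be matched to $\rho$, however, and an aggregator without feedback cannot measure $\rho$. By the formulas of \cite[Sec.~IV-C]{SM}, a long code of rate $k/n$ has gain $k/n\le1$ when $\rho<k/n$, and gain $(k/n)(2-\rho)/\rho$ when $\rho>k/n$. Such a code therefore cannot beat round-robin throughout an interval $[\rho_1,\rho_2]$ with $\rho_2\ge2\rho_1$. Round-robin itself needs no tuning. We determine how far other scalar linear codes can reduce this sensitivity.

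{\em Related Works}: For one source, \cite{Yates} shows that fixed redundancy can match incremental redundancy when it is tuned to the erasure rate, and \cite{Najm} shows that coding is unnecessary when an update fills exactly one channel use. Uncoded multi-source scheduling with packet errors is analyzed in \cite{Farazi}. The age gains of packet coding in \cite{Costa} are robust to the system parameters, but that scheme uses feedback.

For a fixed message, the performance of one code at several erasure rates is studied through priority encoding \cite{PET}, the intermediate performance of rateless codes \cite{Sanghavi}, and two-point converses for graceful degradation \cite{RP}. Recovery probabilities are related to rank increments in the area theorem \cite{AKtB} and, for symmetric random ensembles, in \cite{BEG}. These works concern how much of a message is recovered. The age also depends on how regularly each source is served. We know of no earlier result on the gain that one code can guarantee in the system of \cite{SM} over a range of channels.

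{\em Contributions:} Let $L=\rho_2/\rho_1$, and consider the memoryless channels with $\rho\in[\rho_1,\rho_2]$.
\begin{itemize}
\item We give a scalar linear scheme, for large $K$ and large fields, that beats round-robin on the whole interval whenever $\rho_2^3\le\rho_1^2$. This allows $L$ to be arbitrarily large. For $L\ge2$ its gain is at least $1+L^{-4}/8$. The scheme also works on the Gilbert--Elliott ($\GE$) channels of \cite{SM} when the state chain mixes (Theorem~\ref{thm:ach} and Corollary~\ref{cor:ach}).
\item We show that no code with payload-independent recovery guarantees more than $1+6L^{-\log_2(3/2)}$ (Theorem~\ref{thm:all}).
\item Our main result is a matching converse for all scalar linear codes under optimal decoding, for every $K$, field and encoder memory. The guaranteed gain is at most $1+CL^{-4}$, and it is at most $1$ when $\rho_2^3\ge C\rho_1^2$ (Theorem~\ref{thm:lin}).
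\end{itemize}
The block code in our scheme is the dual of a maximally recoverable code of the type constructed in \cite{GHJY}, and its algebra comes from there. The converse uses Harris' inequality \cite{Harris}, a theorem of reliability theory \cite{BEM}, and a concavity property of matroid rank \cite{DRY}.

\section{System Model}
There are $K$ sources, an aggregator and a destination. One packet is sent in each slot $t=1,2,\ldots$, and there is no feedback. In slot $s$, source $i$ offers a fresh update $U_{i,s}$. The updates are independent and uniform on the packet alphabet $\F^\ell$, where $\F$ is a finite field. They are independent of the erasures.

Given the erasure pattern, an update is \emph{recovered} by slot $t$ if it is a function of the unerased packets sent up to slot $t$. Recovery thus depends on the erasure pattern and not on the payloads. Let $u_i(t)$ be the largest $s$ such that $U_{i,s}$ is recovered by slot $t$, or $0$ if there is none. The age of source $i$ and the average $\AoI$ are
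\[
\delta_i(t)\triangleq t-u_i(t)+\tfrac12,\qquad
\Delta\triangleq\limsup_{n\to\infty}\Delta_n,\qquad
\Delta_n\triangleq\frac1{nK}\sum_{i=1}^K\sum_{t=1}^n\E[\delta_i(t)].
\]
The term $\frac12$ averages the sawtooth over a slot. We omit the fixed transmission time of one packet that is included in \cite{SM}. Restoring it moves every ratio of ages towards $1$ and is negligible as $K\to\infty$, so it changes none of our theorems.

\subsection{Uncoded Status-update System}
Round-robin sends fresh updates of the sources in cyclic order. Put
\[
\varphi(x)\triangleq\frac{x}{2-x},\qquad\text{so that}\qquad\varphi(1-e^{-z})=\tanh(z/2).
\]
Suppose that a source is sampled every $T$ slots, and that each sample is delivered at once with probability $\pi$, independently. Each consecutive failure adds $T$ to the age, so the average age of this source is
\begin{equation}\label{eq:periodic}
\frac T2+T\sum_{i\ge1}(1-\pi)^i=\frac{T}{2\varphi(\pi)}.
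\end{equation}
More generally, suppose that each sample is delivered within $n_0$ slots with conditional probability at least $\pi$, given the outcomes of the earlier samples. The same sum then bounds the average age by $n_0+T/(2\varphi(\pi))$.

\subsection{Coded Status-update Systems}
A \emph{code} sends in slot $t$ a packet in $\F^\ell$ that is a fixed function of the updates offered up to slot $t$. The code is \emph{scalar linear}, or \emph{linear} for short, if each packet is a linear combination of updates with coefficients in $\F$. The coefficients may vary arbitrarily with $t$. This class contains the $\MDS$ scheme of \cite{SM} and all block, convolutional and fountain codes that combine whole packets.

\section{Channel Model and Recovery Probabilities}
A stationary $(\alpha,\beta,\epsilon_0,\epsilon_1)$-$\GE$ channel moves from its good state to its bad state with probability $\alpha$, and back with probability $\beta$. It erases with probability $\epsilon_0$ in the good state and $\epsilon_1$ in the bad state. Its delivery probability is $\rho=1-\cP$, where $\cP=(\beta\epsilon_0+\alpha\epsilon_1)/(\alpha+\beta)$. Unless stated otherwise the channel is memoryless, that is, $\epsilon_0=\epsilon_1$. Our converses then apply to any larger family of channels as well.

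By \eqref{eq:periodic}, round-robin has average $\AoI$ $K/(2\varphi(\rho))$. For $0<\rho_1<\rho_2<1$, define the \emph{gain} and the \emph{guaranteed gain} of a code by
\[
G(\rho)\triangleq\frac{K}{2\varphi(\rho)\Delta},\qquad
G_{\min}\triangleq\inf_{\rho_1\le\rho\le\rho_2}G(\rho).
\]
Let $G^\star(\rho_1,\rho_2)$ be the supremum of $G_{\min}$ over all $K$, all fields and all linear codes. Round-robin shows that $G^\star\ge1$.

Fix a horizon $n$. Let $E\subseteq\{1,\ldots,n\}$ be the set of unerased slots, and let $\pi_v$ be the probability that update $v$ is recovered by slot $n$. We write $\rho=1-e^{-\lambda}$ and $\rho_i=1-e^{-\lambda_i}$, and regard all probabilities as functions of $\lambda>0$. For every set function $f$,
\begin{equation}\label{eq:russo}
\frac{d}{d\lambda}\E[f(E)]=\sum_{t=1}^n\E[f(E\cup\{t\})-f(E)].
\end{equation}
We use three known results.
\begin{enumerate}
\item[(F1)] Two increasing events of $E$ are nonnegatively correlated, and so are two decreasing events \cite{Harris}.
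\item[(F2)] If an increasing event of $E$ has probability $\pi(\lambda)<1$, then $-\ln(1-\pi(\lambda))/\lambda$ is nondecreasing. This is the theorem that a monotone system of independent exponential components has increasing failure rate average \cite{BEM}.
\item[(F3)] Select each element $e$ of a finite matroid independently with probability $1-\exp(-x_e)$. The expected rank of the selected set is a concave function of the vector $(x_e)\ge0$ \cite[Claims 4.5 and 4.6]{DRY}.
\end{enumerate}

In the rest of this section the code is linear. Identify the updates $v$ with the unit vectors of $\F^{Kn}$, and packet $t$ with its coefficient vector $\mathbf x_t$. We may assume $\mathbf x_t\ne0$, since replacing a zero packet cannot increase the age. Let $\cS$ be the span of $\{\mathbf x_t:t\in E\}$, so that $\pi_v=P(v\in\cS)$. Define
\[
z_v=-\ln(1-\pi_v),\qquad s_v=z_v/\lambda,\qquad \tau_t=P(\mathbf x_t\in\cS)\ge\rho,
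\]
\[
h=\E[\dim\cS]\le n\rho,\qquad J=h-\sum_v\pi_v\ge0,\qquad j=J/\lambda .
\]
Thus $J$ counts the dimensions that are received but not decoded. By (F2), $s_v'\ge0$, and differentiating $z_v=\lambda s_v$ gives
\begin{equation}\label{eq:piprime}
\lambda\pi_v'=(1-\pi_v)(z_v+\lambda^2s_v').
\end{equation}

Say that packet $t$ \emph{releases} $v$ if $v\notin\cS$ and $v\in\cS+\langle\mathbf x_t\rangle$. Equivalently, $\mathbf x_t\notin\cS$ and $\mathbf x_t\in\cS+\langle v\rangle$. Let $p_{tv}$ be the probability of this event. Let $N_t$ be the probability that $\mathbf x_t\notin\cS$ and packet $t$ releases nothing, and let $M_t=\E[(\text{number of updates released by }t-1)^+]$, where $1$ is subtracted from the number. From \eqref{eq:russo} and the definitions,
\begin{equation}\label{eq:count}
\pi_v'=\sum_tp_{tv},\qquad h'=\sum_t(1-\tau_t),\qquad\sum_vp_{tv}=1-\tau_t-N_t+M_t.
\end{equation}

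\begin{lemma}\label{lem:rank}
Let $\psi(x)=x+(1-x)\ln(1-x)$. Every linear code satisfies
\begin{align}
\sum_v\psi(\pi_v)&\le h-\lambda h',\label{eq:area}\\
0\le\sum_v(1-\pi_v)s_v'&\le-j',\label{eq:jmono}\\
\sum_t(N_t+M_t)&\le j-\lambda j'.\label{eq:NM}
\end{align}
\end{lemma}
\begin{proof}
Apply (F3) to the matroid whose elements are the packets and the updates. At the point with coordinate $\lambda$ on each packet and $0$ on each update, the expected rank is $h$, and its partial derivatives are $1-\tau_t$ and $1-\pi_v$. At the point with $0$ on each packet and $z_v$ on update $v$, the expected rank is $\sum_v\pi_v$. The tangent plane at the first point gives
\[
\sum_v\pi_v\le h-\lambda h'+\sum_v(1-\pi_v)z_v,
\]
which is \eqref{eq:area}. By \eqref{eq:piprime}, $(\pi_v/\lambda)'=-\psi(\pi_v)/\lambda^2+(1-\pi_v)s_v'$. Since $(h/\lambda)'=-(h-\lambda h')/\lambda^2$, \eqref{eq:jmono} follows from \eqref{eq:area}.

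Call a received packet \emph{stuck} if removing it lowers $\dim\cS$ but leaves the set of recovered updates unchanged. Stuck packets are linearly independent modulo the recovered updates, because a relation would put one of them in the span of the other received packets. Packet $t$ is stuck with probability $\rho N_t/(1-\rho)\ge\lambda N_t$. Hence $\sum_tN_t\le j$. By \eqref{eq:count}, $J'=\sum_t(N_t-M_t)$. Therefore $\sum_t(N_t+M_t)\le2j-J'=j-\lambda j'$.
\end{proof}

The next lemma says that, up to an error controlled by $j$, each packet acts like a copy of a single update.

\begin{lemma}\label{lem:key}
Let $0<\theta\le4/5$, and write $\bar x=\min\{x,\theta\}$. Let $g$ be nondecreasing and $1$-Lipschitz on $[0,\theta]$, with $g(0)=0$. Then, with $C_0=30000$, every linear code satisfies
\[
\sum_v\frac{g(\bar\pi_v)}{1-\bar\pi_v}\,\pi_v'\le\sum_tg(\bar\tau_t)+C_0\theta\,(j-\lambda j').
\]
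\end{lemma}
\begin{proof}
On $[0,\theta]$, the function $y(x)=g(x)/(1-x)$ is nondecreasing, $25$-Lipschitz and at most $5\theta$. By \eqref{eq:count} and \eqref{eq:NM}, it suffices to show for each $t$ that
\begin{equation}\label{eq:perpacket}
\sum_vy(\bar\pi_v)p_{tv}\le g(\bar\tau_t)+C_0\theta(N_t+M_t).
\end{equation}
If $\tau_t\ge\theta$, the left side is at most $y(\theta)(1-\theta+M_t)\le g(\theta)+5\theta M_t$. So let $\tau_t<\theta$. We claim that some update $w$ satisfies
\begin{equation}\label{eq:dominant}
\varepsilon\triangleq P(\mathbf x_t\notin\cS+\langle w\rangle)\le900(N_t+M_t).
\end{equation}

This is trivial if $N_t+M_t\ge1/10$. Otherwise, let $c_v$ be the probability that packet $t$ releases $v$ and nothing else. Then $\sum_vc_v\ge1-\tau_t-N_t-M_t>1/10$. For a set $I$ of updates, let $\cF_I$ be the decreasing event that $\mathbf x_t\notin\cS$ and $\mathbf x_t\notin\cS+\langle v\rangle$ for all $v\in I$. By (F1),
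\[
N_t=P(\cF_I\cap\cF_{I^c})\ge P(\cF_I)P(\cF_{I^c}),\qquad\text{while}\qquad P(\cF_I)\ge\sum_{v\notin I}c_v.
\]
(A sharper inequality of this type is proved in \cite{Gladkov}.) If some $c_w\ge1/30$, then $I=\{w\}$ gives $\varepsilon\le30N_t$. If not, we can choose $I$ so that both $I$ and $I^c$ have $c$-mass at least $1/30$. Then $N_t\ge1/900$ and any $w$ will do. This proves \eqref{eq:dominant}.

The increasing events $\mathbf x_t\in\cS+\langle w\rangle$ and $w\in\cS$ together imply $\mathbf x_t\in\cS$. So (F1) gives $\tau_t\ge(1-\varepsilon)\pi_w$, and hence $\bar\pi_w\le\tau_t+\varepsilon\theta$. Since $p_{tw}=1-\tau_t-\varepsilon$, we get
\[
y(\bar\pi_w)p_{tw}\le(y(\tau_t)+25\varepsilon\theta)(1-\tau_t)\le g(\tau_t)+25\varepsilon\theta.
\]
By \eqref{eq:count}, $\sum_{v\ne w}p_{tv}\le\varepsilon+M_t$, so the other updates contribute at most $5\theta(\varepsilon+M_t)$. Now \eqref{eq:dominant} gives \eqref{eq:perpacket}.
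\end{proof}

\section{Analysis of Average $\AoI$}
We first bound the age of any code in terms of $\Phi\triangleq\sum_v\varphi(\pi_v)$.

\begin{lemma}\label{lem:age}
Suppose that a code, linear or not, has $G_{\min}>\Gamma>0$. Then, for every large enough horizon $n$,
\[
\Phi\ge\Gamma n\varphi(\rho)\qquad\text{for all }\rho\in[\rho_1,\rho_2].
\]
\end{lemma}
\begin{proof}
Fix $\rho$ and a source $i$. Let $\pi_s$ be the recovery probability of $U_{i,s}$, and put $c_s=1-\pi_s$. By (F1), for $t\le n$,
\[
\E[t-u_i(t)]=\sum_{s=1}^tP(u_i(t)<s)\ge\sum_{s=1}^tc_sc_{s+1}\cdots c_t.
\]
Take orthonormal real vectors $e_0,\ldots,e_n$, and define
\[
\xi_0=e_0,\qquad\xi_t=c_t\xi_{t-1}+\sqrt{1-c_t^2}\,e_t,\qquad\zeta=e_0+\sum_{t=1}^n\sqrt{\varphi(\pi_t)}\,e_t.
\]
The $\xi_t$ are unit vectors with $\langle\xi_{s-1},\xi_t\rangle=c_s\cdots c_t$. Since $\varphi(\pi_t)=(1-c_t)/(1+c_t)$, induction gives $\langle\zeta,\xi_t\rangle=1$. By the Cauchy--Schwarz inequality,
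\[
(n+1)^2\le\|\zeta\|^2\Big\|\sum_{t=0}^n\xi_t\Big\|^2\le\Big(1+\sum_{t=1}^n\varphi(\pi_t)\Big)\Big(1+2\sum_{t=1}^n\E[\delta_i(t)]\Big).
\]
Averaging over the sources and using the convexity of $1/x$, we get $(n+1)^2\le(1+\Phi/K)(1+2n\Delta_n)$. Hence $\liminf_n\Phi/n\ge K/(2\Delta)\ge G_{\min}\varphi(\rho)$ for each $\rho$ in the interval. Since $\Phi$ is nondecreasing in $\rho$ and $\varphi$ is continuous, applying this on a fine finite grid proves the lemma.
\end{proof}

\subsection{Analysis for the Masked Repetition System}
When an update is sent $r$ times, every copy received after the first is wasted. The mean number of wasted copies is
\[
\sigma_r(\rho)\triangleq r\rho-1+(1-\rho)^r,
\]
which increases with $\rho$. For small $\rho$ it is of second order, whereas the loss $r\varphi(\rho)-\varphi(1-(1-\rho)^r)$ caused by repetition is only of third order. We therefore repeat updates and let the wasted copies carry further updates.

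Fix $r\ge2$, $0<\sigma<\sigma_r(\rho_1)$ and $0<x<1$. Put $m=\lfloor\sqrt K\rfloor$ and $k=\lfloor\sigma m\rfloor$. Call $\lfloor xK\rfloor$ of the sources \emph{plain}, and divide them into as few groups of size at most $m$ as possible. Call the other sources \emph{hidden}, and divide them likewise into groups of size at most $k$. Each block of $rm$ slots serves one plain group and one hidden group, and the groups of each kind are served cyclically.

At the start of a block, the aggregator samples the plain updates $\mathbf m_1,\ldots,\mathbf m_m$ and the hidden updates $\mathbf w_0,\ldots,\mathbf w_{k-1}$, padding with zeros if needed. Let $\F=\F_{2^{rm}}$, and let $\{e_{i,c}:1\le i\le m,\ 0\le c<r\}$ be a basis of $\F$ over $\F_2$. Slot $cm+i$ of the block carries
\[
\mathbf m_i+W(e_{i,c}),\qquad\text{where}\qquad W(e)=\sum_{l=0}^{k-1}e^{2^l}\mathbf w_l.
\]

Suppose that $Y_i$ of the $r$ packets with index $i$ arrive. The map $W$ is additive, so subtracting one of these packets from the others gives values $W(e_{i,c}-e_{i,c'})$. In total, the destination learns $W$ at $Y=\sum_i(Y_i-1)^+$ points that are independent over $\F_2$. A nonzero polynomial of degree at most $2^{k-1}$ cannot vanish on a subspace of size $2^k$. So if $Y\ge k$, the destination recovers every $\mathbf w_l$. It then removes the masks and recovers every $\mathbf m_i$ with $Y_i\ge1$.

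Now fix a $\GE$ channel with $0<\alpha+\beta<2$ and $\rho\in[\rho_1,\rho_2]$, and let $K\to\infty$. The state chain mixes geometrically, and packets with the same index are $m$ slots apart. So the law of $Y_i$ tends to the binomial law with parameters $r$ and $\rho$. Moreover, $Y_i$ and $Y_{i'}$ are asymptotically independent, uniformly over pairs at distance at least $\sqrt m$ modulo $m$. Thus $Y/m$ has mean $\sigma_r(\rho)+o(1)$ and variance $o(1)$, and $P(Y\ge k)\to1$.

A plain source is therefore sampled every $(1+o(1))xKr$ slots, with success probability $1-(1-\rho)^r-o(1)$. A hidden source is sampled every $(1+o(1))(1-x)Kr/\sigma$ slots, with success probability $1-o(1)$. The blocks of one source are $\Theta(K)$ slots apart, so conditioning on its earlier blocks changes these probabilities by $o(1)$. The bound following \eqref{eq:periodic}, with $n_0=rm=o(K)$, gives
\begin{equation}\label{eq:achage}
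\limsup_{K\to\infty}\frac{2\varphi(\rho)\Delta}{K}\le r\varphi(\rho)\left[\frac{x^2}{\varphi(1-(1-\rho)^r)}+\frac{(1-x)^2}{\sigma}\right].
\end{equation}
By the same mixing property, round-robin has age $(1+o(1))K/(2\varphi(\rho))$ on this channel.

The right side of \eqref{eq:achage} increases with $\rho$, since $\tanh(\lambda/2)/\tanh(r\lambda/2)$ has logarithmic derivative $1/\sinh\lambda-r/\sinh(r\lambda)\ge0$. Choose $x$ so that $x/(1-x)=\varphi(1-(1-\rho_2)^r)/\sigma$. The value at $\rho_2$ is then $r\varphi(\rho_2)/[\varphi(1-(1-\rho_2)^r)+\sigma]$. On memoryless channels $\Delta$ is nonincreasing in $\rho$, so a finite grid shows that \eqref{eq:achage} holds uniformly on $[\rho_1,\rho_2]$. Taking $\sigma$ close to $\sigma_r(\rho_1)$ proves the following theorem.

\begin{theorem}\label{thm:ach}
Let $r\ge2$ and
\[
\Gamma<G_r\triangleq\frac{\varphi(1-(1-\rho_2)^r)+\sigma_r(\rho_1)}{r\varphi(\rho_2)}.
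\]
For all large $K$ there is a masked repetition code with $G_{\min}\ge\Gamma$. On each $\GE$ channel with $0<\alpha+\beta<2$ and $\rho\in[\rho_1,\rho_2]$, the same codes gain at least a factor $\Gamma$ over round-robin once $K$ is large enough for that channel.
\end{theorem}

\begin{corollary}\label{cor:ach}
If $\rho_2^3\le\rho_1^2$, then $G_2>1$. If also $L\ge2$, then $G_r>1+L^{-4}/8$ for $r=\lfloor\rho_1^2/\rho_2^3\rfloor+1$.
\end{corollary}
\begin{proof}
Write $G_r-1=(\sigma_r(\rho_1)-Q_r)/(r\varphi(\rho_2))$, where $Q_r=r\tanh(\lambda_2/2)-\tanh(r\lambda_2/2)$. With $p=1-\rho_2$, we have $\sigma_2(\rho_1)=\rho_1^2$ and $Q_2=\rho_2^3/((1+p)(1+p^2))<\rho_2^3$. This proves the first claim.

For the second, put $y=\rho_1^2/\rho_2^3\ge1$. Then $r-1\ge y/2$, $r+1\le3y$ and $(r-2)\rho_1\le L^{-3}\le1/8$. Also $\rho_2\le L^{-2}\le1/4$, so $\lambda_2^3\le1.6\rho_2^3$. Using $\tanh(rz)\le r\tanh z\le rz$,
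\[
Q_r=\frac r2\int_0^{\lambda_2}\Big(\tanh^2\frac{r\lambda}2-\tanh^2\frac\lambda2\Big)d\lambda\le\frac{r(r^2-1)\lambda_2^3}{24}\le\frac{r(r-1)\rho_1^2}5.
\]
On the other hand, $\sigma_r(\rho_1)\ge\binom r2\rho_1^2-\binom r3\rho_1^3\ge\frac{23}{48}r(r-1)\rho_1^2$. Since $\varphi(\rho_2)\le\rho_2$, it follows that $G_r-1>(r-1)\rho_1^2/(4\rho_2)\ge L^{-4}/8$.
\end{proof}

\subsection{Analysis for Arbitrary Coded Systems}
For an arbitrary code, let $h(\lambda)$ be the entropy of the received packets given $E$, measured in packets. The recovered updates are functions of these packets, so $\Phi\le\sum_v\pi_v\le h\le n\rho$. Lemma~\ref{lem:age} gives
\begin{equation}\label{eq:two}
G_{\min}\le\rho_2/\varphi(\rho_2)=2-\rho_2.
\end{equation}

Now take two independent erasure patterns with parameter $\lambda$. The union of their unerased sets has parameter $2\lambda$. Given the patterns, the mutual information between the two received sequences is at least the number of updates recovered from both. Averaging gives $\sum_v\pi_v^2\le2h(\lambda)-h(2\lambda)$. Since $2\varphi(x)\le x+x^2$,
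\begin{equation}\label{eq:doubling}
2\Phi(\lambda)\le3h(\lambda)-h(2\lambda).
\end{equation}

Let $L\ge2$ and $2^m\le L<2^{m+1}$. For $0\le i\le m$, the parameter $2^i\lambda_1$ has delivery probability in $[\rho_1,2^i\rho_1]\subseteq[\rho_1,\rho_2]$. Multiply \eqref{eq:doubling} at $2^i\lambda_1$ by $3^{-i-1}$ and sum over $i$. The right side telescopes to at most $h(\lambda_1)\le n\lambda_1$. For $0<\Gamma<G_{\min}$, Lemma~\ref{lem:age} and $2\tanh(\lambda/2)\ge\lambda-\lambda^3/12$ then give
\[
\frac1\Gamma\ge\sum_{i=0}^m3^{-i-1}\Big(2^i-\frac{8^i\lambda_1^2}{12}\Big)\ge1-\Big(\frac23\Big)^{m+1}\Big(1+\frac{(2^{m+1}\lambda_1)^2}{60}\Big).
\]
As $\rho_1\le1/2$, we have $2^{m+1}\lambda_1\le3L\rho_1\le3$. Hence $1/\Gamma\ge1-\frac65L^{-\log_2(3/2)}\ge\frac15$. Together with \eqref{eq:two} for $L<2$, this proves the next theorem.

\begin{theorem}\label{thm:all}
For every $K$ and every code, with payload-independent recovery as defined in Section~II,
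\[
G_{\min}\le1+6L^{-\log_2(3/2)}.
\]
\end{theorem}

\subsection{Analysis for Linear Coded Systems}
We return to the notation of Section~III. Define the excess over round-robin by
\[
D\triangleq2\Phi-2n\varphi(\rho).
\]
Masked repetition earns a second-order benefit on the worst channel and pays a third-order cost on the best one. The next lemma shows that every linear code which keeps up with round-robin over a wide range obeys the same balance. The number $\omega_t$ plays the role of $r-1$.

\begin{lemma}\label{lem:main}
There are absolute constants $c_1,C_1>0$ with the following property. Let $C_1\lambda_1\le\Lambda\le\ln(4/3)$, and suppose that a linear code has $D\ge0$ on $[\lambda_1,\Lambda]$. Then there are $\omega_1,\ldots,\omega_n\ge0$ such that
\begin{equation}\label{eq:balance}
D(\Lambda)\le\sum_{t=1}^n\Big[C_1\lambda_1^2\,\omega_t-c_1\Lambda^3(\omega_t+\omega_t^2)\Big].
\end{equation}
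\end{lemma}

\begin{proof}
Throughout, $\lambda\le\Lambda$, so $\rho\le1/4$. Put $\chi(x)=2\varphi(x)-x=x\varphi(x)$. On $[0,1]$,
\begin{equation}\label{eq:chi}
\frac{x^2}2\le\chi(x)\le x^2\le2\psi(x),\qquad0\le\chi'(x)\le3x,\qquad(1-x)\chi'(x)=x-\varphi(x)^2.
\end{equation}

\emph{Constants.} The function $q(z)=\chi(1-e^{-z})/z$ is analytic at $0$, with $q(0)=0$ and $q'(0)=1/2$. Let $d=e^{72}$. Fix an absolute constant $\eta>0$ such that $\eta\le1/(660C_0d)$ and $0\le q'\le3/4$ on $[0,2\eta]$. Put
\[
a=\eta^2\Lambda/384,\qquad b=a/d.
\]
We take $C_1\ge384d/\eta^2$, so that $\lambda_1\le b$.

\emph{Light and heavy updates.} Let $\cL=\{v:z_v(a)\le\eta\}$, and let $\cH$ be the set of the other updates. By (F2),
\begin{equation}\label{eq:light}
\pi_v(\lambda)\le\eta\lambda/a\qquad\text{for }v\in\cL\text{ and }\lambda\le a.
\end{equation}
Define
\[
X=n\rho-h\ge0,\qquad H=\sum_{v\in\cH}\chi(\pi_v),\qquad B=\sum_{v\in\cL}\chi(\pi_v)-n\chi(\rho)-X.
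\]
Then $D=H+B-J$, so the hypothesis reads
\begin{equation}\label{eq:hyp}
0\le J\le H+B\qquad\text{on }[\lambda_1,\Lambda].
\end{equation}
Let $R=\max\{0,\max_{[\lambda_1,a]}B\}$. Steps 1 and 2 show that $H$ and $J$ are $O(R)$ on $[\lambda_1,a]$. Steps 3 and 4 bound $R$ by the positive term of \eqref{eq:balance}. Step 5 supplies the negative term.

\emph{Step 1: a differential inequality for $B/\lambda$.} Put $\nu(x)=2\varphi(x)+(1-\varphi(x)^2)\ln(1-x)$. By \eqref{eq:piprime} and \eqref{eq:chi},
\[
\lambda\frac{d}{d\lambda}\chi(\pi_v)-\chi(\pi_v)=\psi(\pi_v)-\nu(\pi_v)+\lambda^2\chi'(\pi_v)(1-\pi_v)s_v'.
\]
The same identity holds for $\rho$ in place of $\pi_v$, without the last term. By \eqref{eq:area}, $\lambda X'-X\ge\sum_v\psi(\pi_v)-n\psi(\rho)$. Hence
\begin{equation}\label{eq:step1a}
\lambda B'-B\le-\sum_{v\in\cH}\psi(\pi_v)-\Big[\sum_{v\in\cL}\nu(\pi_v)-n\nu(\rho)\Big]+\lambda^2\sum_{v\in\cL}\chi'(\pi_v)(1-\pi_v)s_v'.
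\end{equation}
To bound the bracket, substitute $y=\varphi(x)$. Then $x=2y/(1+y)$ and $-\ln(1-x)=2\operatorname{artanh}y$, so
\[
\frac{\nu(x)}x=F(y)\triangleq(1+y)\sum_{i\ge1}\frac{2y^{2i}}{4i^2-1}.
\]
The function $F$ is increasing and convex with $F(0)=0$, and $F'(1/7)\le\frac23\sum_{i\ge2}i\,7^{1-i}=\frac{13}{54}<\frac14$. Its tangent at $\varphi(\rho)\le1/7$ thus has the form $f_1y-f_0$, with $0\le f_1\le1/4$ and $f_0\ge0$. It follows that $\nu(x)\ge f_1\chi(x)-f_0x$, with equality at $x=\rho$. Using $\sum_v\pi_v\le n\rho$ and \eqref{eq:hyp}, we get
\[
\sum_{v\in\cL}\nu(\pi_v)-n\nu(\rho)\ge f_1(B+X)\ge-H/4.
\]
Also $\sum_{v\in\cH}\psi(\pi_v)\ge H/2$. Bounding the last sum in \eqref{eq:step1a} by \eqref{eq:chi}, \eqref{eq:light} and \eqref{eq:jmono}, we obtain
\begin{equation}\label{eq:step1}
\Big(\frac B\lambda\Big)'\le-\frac H{4\lambda^2}+
\begin{cases}3\eta\,(-j'),&\lambda_1\le\lambda\le a,\\ 3\,(-j'),&a\le\lambda\le\Lambda.\end{cases}
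\end{equation}

\emph{Step 2: $H$ and $J$ are $O(R)$.} Let $A=\int_b^\Lambda H\lambda^{-2}\,d\lambda$. Since $H$ is nondecreasing, integration over $[\lambda,2\lambda]$ gives $H(\lambda)\le2\lambda A$ for $b\le\lambda\le a$. By \eqref{eq:hyp}, and since $j$ is nonincreasing,
\[
j(b)\le2A+\frac Rb,\qquad72\,j(a)\le\int_b^a\frac J{\lambda^2}\,d\lambda\le A+\frac Rb.
\]
Each $v\in\cH$ has $\pi_v(a)\ge\eta/2$, and so $\chi(\pi_v(a))\ge\eta^2/8$. Therefore
\[
-B(\Lambda)\le H(\Lambda)\le|\cH|\le8H(a)/\eta^2\le\Lambda A/24.
\]
Integrating \eqref{eq:step1} over $[b,\Lambda]$ now gives
\[
\frac A4\le\frac Rb+\frac A{24}+3\eta\Big(2A+\frac Rb\Big)+\frac1{24}\Big(A+\frac Rb\Big).
\]
As $\eta\le1/144$, this yields $A\le16R/b$. Hence $H(a)\le32dR$, and
\begin{equation}\label{eq:step2}
J\le H+B\le33dR\qquad\text{on }[\lambda_1,a].
\end{equation}

\emph{Step 3: $B$ barely grows on $[\lambda_1,a]$.} Let $g_0(x)=x-\varphi(\min\{x,\frac14\})^2$, which is nondecreasing and $1$-Lipschitz on $[0,1]$. Put
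\[
V=\sum_t\Big[\varphi\big(\min\{\tau_t,\tfrac14\}\big)^2-\varphi(\rho)^2\Big].
\]
Every term is nonnegative, since $\tau_t\ge\rho$ and $\rho\le1/4$. By \eqref{eq:count}, $X'=\sum_t(\tau_t-\rho)$. With \eqref{eq:chi}, this gives
\begin{equation}\label{eq:V}
\sum_tg_0(\tau_t)-\frac d{d\lambda}\big(n\chi(\rho)+X\big)=-V.
\end{equation}
For $\lambda\le a$, apply Lemma~\ref{lem:key} with $g=g_0$ and $\theta=\eta\lambda/a$. By \eqref{eq:light} and \eqref{eq:chi}, the term of each $v\in\cL$ on its left side is the derivative of $\chi(\pi_v)$. The other terms are nonnegative. So \eqref{eq:V} gives $B'\le C_0\eta(\lambda/a)(j-\lambda j')$, and this bound is nonnegative. Integration by parts and \eqref{eq:step2} give
\[
\int_{\lambda_1}^a\lambda(j-\lambda j')\,d\lambda\le3\int_{\lambda_1}^aJ\,d\lambda+\lambda_1J(\lambda_1)\le132\,adR.
\]
Consequently
\begin{equation}\label{eq:step3}
B(\lambda)\le B(\lambda_1)+132\,C_0d\eta R\qquad\text{on }[\lambda_1,a].
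\end{equation}

\emph{Step 4: the value at $\lambda_1$.} By the mean value theorem, there is $\mu\in(a/2,a)$ with $-j'(\mu)\le2j(a/2)/a$. By \eqref{eq:step2},
\begin{equation}\label{eq:mu}
j(\mu)-\mu j'(\mu)\le3j(a/2)\le198\,dR/a.
\end{equation}
Put $\kappa=\lambda_1/\mu\le1$ and $g(x)=\kappa^{-1}q(-\kappa\ln(1-x))$. By the choice of $\eta$, the function $g$ is nondecreasing and $1$-Lipschitz on $[0,\eta]$, with $g(0)=0$. By (F2) and \eqref{eq:piprime}, $z_v(\lambda_1)\le\kappa z_v(\mu)$ and $z_v(\mu)\le\mu\pi_v'(\mu)/(1-\pi_v(\mu))$. Thus, for $v\in\cL$,
\[
\chi(\pi_v(\lambda_1))\le\kappa z_v(\mu)\,q(\kappa z_v(\mu))\le\kappa^2\mu\,\frac{g(\pi_v(\mu))}{1-\pi_v(\mu)}\,\pi_v'(\mu).
\]
Moreover, $\rho(\mu)\le a\le\eta$ and $\chi(\rho_1)=\kappa^2\mu\,g(\rho(\mu))$. Apply Lemma~\ref{lem:key} at $\mu$ with $\theta=\eta$. Using $X\ge0$, \eqref{eq:mu} and the Lipschitz bound on $g$, we get
\[
B(\lambda_1)\le\frac{\lambda_1^2}\mu\sum_t\big(\tau_t(\mu)-\rho(\mu)\big)+198\,C_0d\eta R.
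\]
Combine this with \eqref{eq:step3}. Since $330C_0d\eta\le1/2$, it follows that $R\le2(\lambda_1^2/\mu)\sum_t(\tau_t(\mu)-\rho(\mu))$. Define $r_t\ge1$ and $\omega_t\ge0$ by
\[
\tau_t(\mu)=1-e^{-r_t\mu},\qquad\omega_t=\min\{r_t-1,\,1/\Lambda\}.
\]
Then $\tau_t(\mu)-\rho(\mu)\le\min\{\mu(r_t-1),1\}\le\Lambda\omega_t$. As $\Lambda/\mu\le768/\eta^2$, we conclude that
\begin{equation}\label{eq:step4}
R\le\frac{1536}{\eta^2}\,\lambda_1^2\sum_t\omega_t.
\end{equation}

\emph{Step 5: the cost on $[a,\Lambda]$.} Apply Lemma~\ref{lem:key} with $g=g_0$ and $\theta=4/5$. We have $g_0(\bar x)/(1-\bar x)\ge\chi'(x)$ for all $x\in[0,1]$. For $x\le4/5$ this follows from \eqref{eq:chi}, and for larger $x$ the left side is $4-5/49>3$. So \eqref{eq:V} gives
\[
(H+B)'\le-V+C_0(j-\lambda j').
\]
Since $j$ is nonnegative and nonincreasing, $\int_a^\Lambda(j-\lambda j')\,d\lambda\le2\Lambda j(a)$. By \eqref{eq:step2},
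\begin{equation}\label{eq:step5}
D(\Lambda)\le(H+B)(\Lambda)\le33d\Big(1+\frac{768C_0}{\eta^2}\Big)R-\int_a^\Lambda V\,d\lambda.
\end{equation}
Let $\Lambda/4\le\lambda\le\Lambda/2$, so that $\lambda\ge a>\mu$. By (F2), $-\ln(1-\tau_t(\lambda))\ge\lambda r_t\ge\lambda(1+\omega_t/4)$. Also $\lambda(1+\omega_t/4)\le\Lambda/2+1/8\le\ln(4/3)$. The derivative of $\tanh^2(z/2)$ is at least $z/3$ on $[0,\ln(4/3)]$. Hence the $t$-th term of $V$ is at least
\[
\int_\lambda^{\lambda(1+\omega_t/4)}\frac z3\,dz\ge\frac{\lambda^2(\omega_t+\omega_t^2)}{96}.
\]
Thus $\int_a^\Lambda V\,d\lambda\ge c_1\Lambda^3\sum_t(\omega_t+\omega_t^2)$, with $c_1=1/6144$. Substituting this and \eqref{eq:step4} in \eqref{eq:step5} proves \eqref{eq:balance} for a large enough absolute constant $C_1$.
\end{proof}

We can now bound the guaranteed gain. Suppose that a linear code has $G_{\min}>1+\gamma$ with $\gamma>0$, and that $L\ge6C_1$. Put $\Lambda=-\ln(1-\rho_2/4)$. Then $\rho_2/4\le\Lambda\le\ln(4/3)$ and $\lambda_1\le4\rho_1/3$, so $\Lambda\ge C_1\lambda_1$. By Lemma~\ref{lem:age}, for some horizon $n$,
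\[
D\ge2\gamma n\varphi(\rho)\ge\gamma n\rho>0\qquad\text{on }[\lambda_1,\Lambda].
\]
So Lemma~\ref{lem:main} applies, and it has two consequences.

First, each term of \eqref{eq:balance} is at most $\max_\omega(C_1\lambda_1^2\omega-c_1\Lambda^3\omega^2)=C_1^2\lambda_1^4/(4c_1\Lambda^3)$. Since $D(\Lambda)\ge\gamma n\rho_2/4$, we get $\gamma=O(L^{-4})$.

Second, some term of \eqref{eq:balance} must be positive. This forces $c_1\Lambda^3<C_1\lambda_1^2$, so $\rho_2^3=O(\rho_1^2)$.

Both conclusions also hold when $L<6C_1$, by \eqref{eq:two} and $\rho_2^3\le L^2\rho_1^2$. All implied constants are absolute, so we have proved our main theorem.

\begin{theorem}\label{thm:lin}
There is an absolute constant $C$ such that, for all $0<\rho_1<\rho_2<1$, every scalar linear code, for any number of sources and over any finite field, satisfies
\[
G_{\min}\le1+CL^{-4}.
\]
If $\rho_2^3\ge C\rho_1^2$, it satisfies $G_{\min}\le1$.
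\end{theorem}

Our value of $C$ is very large, and we have not tried to reduce it. We also leave open whether vector linear or nonlinear codes, for which we prove only Theorem~\ref{thm:all}, can have an exponent smaller than $4$. For scalar linear codes, Theorems~\ref{thm:ach} and~\ref{thm:lin} and Corollary~\ref{cor:ach} determine both the threshold and the size of the gain up to constants.

\begin{corollary}
The best gain that a scalar linear code can guarantee over the memoryless channels with $\rho\in[\rho_1,\rho_2]$ satisfies $G^\star=1$ if $\rho_2^3\ge C\rho_1^2$, and $G^\star>1$ if $\rho_2^3\le\rho_1^2$. In the latter case, if $\rho_2\ge2\rho_1$, then
\[
1+\frac18\Big(\frac{\rho_1}{\rho_2}\Big)^4\le G^\star(\rho_1,\rho_2)\le1+C\Big(\frac{\rho_1}{\rho_2}\Big)^4.
\]
\end{corollary}

\end{document}
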